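\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\play}{\operatorname{play}}
\newcommand{\ex}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\mSL}{\models_{\mathrm{SL}}}
\newcommand{\mBSL}{\models_{\mathrm{BSL}}}

\title{One induction for the equivalence of Strategy Logic\\ and its branching-time variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
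\maketitle

\begin{abstract}
Knight and Maubert showed that, over a fixed finite set of agents, the sentences of Strategy Logic (SL) and of Branching-time Strategy Logic (BSL) can be translated into each other with linear growth. We give a shorter, self-contained proof. The translation from BSL to SL undoes the opposite translation symbol for symbol, so only the former has to be proved correct. We prove it correct while letting the SL formula be evaluated in any extension of the BSL assignment, so no lemma about unbound agents is needed. A single induction thus replaces the three semantic statements of the original argument, with the same bounds on size.
\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (ATL) \cite{AHK} describes what coalitions of agents can enforce. Strategy Logic (SL) \cite{CHP,MMPV} goes further by naming strategies, quantifying over them and binding them to agents. Its temporal operators have a meaning only once every agent is bound. Knight and Maubert \cite{KM} lifted this restriction in Branching-time Strategy Logic (BSL), which has a quantifier over the outcomes of a partial assignment and an operator that releases an agent. Their main theorem says that SL and BSL sentences have the same expressive power, with translations that are linear for a fixed set of agents. Later work on bounds \cite{FMMR}, quality \cite{BKMMMP} and imperfect information \cite{BMMRV} builds on the branching-time syntax.

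The argument in \cite{KM} rests on three semantic statements, each ranging over all formulas. Proposition~1 there is the correctness of the translation from SL to BSL. Lemma~1 says that a formula translated into SL keeps its truth value when the strategies of agents recorded as unbound are overwritten or deleted. Proposition~2 is the correctness of the translation from BSL to SL. The proof of the first is sketched, and the other two proofs are omitted.

In this note we remove the first two statements and prove a form of the third in full. Two observations make this possible.
\begin{enumerate}
\item \emph{One direction implies the other.} Translating an SL sentence into BSL and back returns the very same sentence. If the way back preserves truth, then so does the way there.
\item \emph{The two logics need not use the same assignment.} BSL can discard a strategy and SL cannot, so equality of assignments is lost at an unbinding. This is the mismatch that Lemma~1 of \cite{KM} repairs. Inclusion of the BSL assignment in the SL assignment, however, survives every operator.
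\end{enumerate}

The translations are those of \cite{KM}, except that we reuse one auxiliary variable instead of introducing fresh ones. Related devices appeared earlier for ATL with strategy contexts \cite{BDLM,DLM,LM}: indexing a translation by the agents currently bound, and completing a context so that it has a single outcome. We claim no novelty for these. Our contribution is to reduce the whole theorem to one induction. The equivalence is quoted from \cite{KM} in \cite{BMMRV}. To our recollection, \cite{FMMR} also obtains it from a pair of translations of the same kind, but our detailed comparison is with \cite{KM} only.

Section~\ref{sec-prelim} fixes notation for games and SL. Section~\ref{sec-bsl} recalls BSL and proves the theorem, and Section~\ref{sec-conclusion} concludes. No result from the literature is used in the proofs.

\section{Preliminaries}
\label{sec-prelim}

We use the framework of \cite{KM}. Fix non-empty finite sets $\Ag$ of agents and $\Act$ of actions, a non-empty countable set $\mathit{AP}$ of propositions, and a countably infinite set $\mathit{Var}$ of variables. A \emph{decision} is an element of $\Act^{\Ag}$.

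\subsection{Concurrent game structures}

A \emph{concurrent game structure} (CGS) $G$ consists of a countable set $S$ of states, an initial state $s_\iota$, a transition function $\delta:S\times\Act^{\Ag}\to S$ and a valuation $\mu:S\to 2^{\mathit{AP}}$. We do not need to assume, as \cite{KM} does, that $G$ is unfolded into a tree.

A \emph{path} $\pi=s_0d_1s_1d_2\ldots$ alternates states and decisions, with $s_{i+1}=\delta(s_i,d_{i+1})$. We write $\pi[i]=s_i$, $\pi_{\le i}=s_0\ldots d_is_i$ and $\pi_{\ge i}=s_id_{i+1}\ldots$ A prefix $\rho=\pi_{\le i}$ is an \emph{initial path}, of length $|\rho|=i$. A \emph{strategy} $\sigma$ is any map from initial paths to actions. Its shift $\sigma^\rho$ sends $\rho'$ to $\sigma(\rho\cdot\rho')$ if $\rho'$ starts where $\rho$ ends, the two being glued at that state, and to $\sigma(\rho')$ otherwise.

An \emph{assignment} $\chi$ is a partial map from $\Ag\cup\mathit{Var}$ to strategies. We obtain $\chi[l\mapsto\sigma]$ by setting the value at $l$ to $\sigma$, $\chi[a\mapsto{?}]$ by deleting $a$ from the domain, and $\chi^\rho$ by shifting every value by $\rho$. The set $\Out(s,\chi)$ of \emph{outcomes} consists of the paths $\pi=s_0d_1s_1\ldots$ with $s_0=s$ and
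\[
d_{i+1}(a)=\chi(a)(\pi_{\le i})\qquad\text{for all } i\ge0 \text{ and } a\in\Ag\cap\dom\chi .
\]
If $\chi$ is \emph{complete}, meaning that $\Ag\subseteq\dom\chi$, there is exactly one outcome, denoted $\play(s,\chi)$. For $\pi=\play(s,\chi)$ and $i\ge 0$ we have
\begin{equation}
\label{eq-shift}
\play(\pi[i],\chi^{\pi_{\le i}})=\pi_{\ge i},
\end{equation}
because $\chi^{\pi_{\le i}}(a)\big((\pi_{\ge i})_{\le k}\big)=\chi(a)(\pi_{\le i+k})=d_{i+k+1}(a)$ for all $a$ and $k$.

\subsection{Strategy Logic}

With $p\in\mathit{AP}$, $x\in\mathit{Var}$ and $a\in\Ag$, the formulas of SL are
\[
\theta::=p\mid\neg\theta\mid\theta\vee\theta\mid\ex{x}\theta\mid(a,x)\theta\mid\X\theta\mid\theta\U\theta .
\]
We leave $G$ implicit in the semantics. Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
\chi,s\mSL p &\text{iff}& p\in\mu(s),\\
\chi,s\mSL \ex{x}\theta &\text{iff}& \chi[x\mapsto\sigma],s\mSL\theta \text{ for some strategy }\sigma,\\
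\chi,s\mSL (a,x)\theta &\text{iff}& \chi[a\mapsto\chi(x)],s\mSL\theta,\\
\chi,s\mSL \X\theta &\text{iff}& \chi^{\pi_{\le1}},\pi[1]\mSL\theta,\\
\chi,s\mSL \theta\U\theta' &\text{iff}& \text{for some } i\ge0,\ \chi^{\pi_{\le i}},\pi[i]\mSL\theta'\\
&& \text{and } \chi^{\pi_{\le j}},\pi[j]\mSL\theta \text{ for all } 0\le j<i.
\end{array}
\]
In the last two clauses $\chi$ must be complete, and $\pi=\play(s,\chi)$.

A variable $x$ is \emph{free} in $\theta$ if it has an occurrence outside the scope of every $\ex{x}$. An agent $a$ is \emph{free} in $\theta$ if some temporal operator lies outside the scope of every binding of $a$. The clauses give $\theta$ a truth value whenever $\dom\chi$ contains its free variables and free agents. A \emph{sentence} has neither, and $G\mSL\theta$ then means $\emptyset,s_\iota\mSL\theta$.

\section{Branching-time Strategy Logic}
\label{sec-bsl}

\subsection{Syntax}

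BSL has state formulas $\varphi$ and path formulas $\psi$:
\begin{align*}
\varphi&::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\ex{x}\varphi\mid(a,x)\varphi\mid(a,?)\varphi\mid\E\psi,\\
\psi&::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi .
\end{align*}
A \emph{BSL sentence} is a state formula with no free variable. In both logics, the size $|\cdot|$ of a formula counts its occurrences of propositions and operators.

\subsection{Semantics}

State formulas are evaluated at states and path formulas on paths, in any assignment defined on their free variables. Propositions, Boolean connectives, $\ex{x}$ and $(a,x)$ are interpreted as in SL. The remaining clauses are
\[
\begin{array}{lcl}
\chi,s\mBSL (a,?)\varphi &\text{iff}& \chi[a\mapsto{?}],s\mBSL\varphi,\\
\chi,s\mBSL \E\psi &\text{iff}& \chi,\pi\mBSL\psi \text{ for some }\pi\in\Out(s,\chi),\\
\chi,\pi\mBSL \varphi &\text{iff}& \chi,\pi[0]\mBSL\varphi,\\
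\chi,\pi\mBSL \X\psi &\text{iff}& \chi^{\pi_{\le1}},\pi_{\ge1}\mBSL\psi,\\
\chi,\pi\mBSL \psi\U\psi' &\text{iff}& \text{for some } i\ge0,\ \chi^{\pi_{\le i}},\pi_{\ge i}\mBSL\psi'\\
&& \text{and } \chi^{\pi_{\le j}},\pi_{\ge j}\mBSL\psi \text{ for all } 0\le j<i.
\end{array}
\]
For a sentence $\varphi$, we let $G\mBSL\varphi$ mean $\emptyset,s_\iota\mBSL\varphi$.

This last convention matters, since the truth of a sentence such as $\E\X p$ can change when agents are bound (see \cite[Remark~1]{BMMRV}). The definition in \cite{KM} speaks of ``any assignment'', while the proof there translates BSL sentences under an assignment that binds no agent. We follow the proof. Corollary~\ref{cor-all} also covers the reading ``all assignments''.

\subsection{Expressivity of BSL}

Two sentences are \emph{equivalent} if they hold in the same CGSs. Two logics are \emph{equiexpressive} if each sentence of either one has an equivalent in the other.

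We begin with the translations. Let $y$ be a variable that does not occur in the formula being translated. For a set of agents $A=\{a_1,\dots,a_k\}$, listed in a fixed order, the prefix
\[
\Q_A:=\ex{y}(a_1,y)\cdots\ex{y}(a_k,y)
\]
chooses a strategy for each agent of $A$ in turn. In particular, $\Q_\emptyset$ is the empty word.

\begin{definition}
\label{def-t}
For $A\subseteq\Ag$, the map $t_A$ from state and path formulas of BSL to formulas of SL fixes propositions, commutes with $\neg$, $\vee$, $\ex{x}$, $\X$ and $\U$, and satisfies
\[
t_A((a,x)\varphi)=(a,x)\,t_{A\setminus\{a\}}(\varphi),\qquad
t_A((a,?)\varphi)=t_{A\cup\{a\}}(\varphi),\qquad
t_A(\E\psi)=\Q_A\,t_A(\psi).
\]
The map $e$ from formulas of SL to state formulas of BSL inserts $\E$ in front of every subformula whose main operator is $\X$ or $\U$.
\end{definition}

Both maps preserve the set of free variables. Moreover, if $\varphi$ is a state formula, then no $a\in A$ is free in $t_A(\varphi)$. Indeed, every temporal operator of $\varphi$ lies below some $\E$. When the translation reaches that $\E$, either $a$ is in the index and the prefix binds it, or $a$ has left the index at a binding $(a,x)$ higher up. Hence $e$ and $t_{\Ag}$ send sentences to sentences.

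\begin{lemma}
\label{lem-inverse}
For every SL sentence $\theta$ and every $A\subseteq\Ag$, we have $t_A(e(\theta))=\theta$.
\end{lemma}

\begin{proof}
The formula $e(\theta)$ contains no unbinding, and each $\E$ in it lies below a binding of every agent. The translation therefore reaches each $\E$ with index $\emptyset$ and erases it. All other symbols are copied.
\end{proof}

We now come to the induction. Write $\chi\sqsubseteq\chi'$ if $\chi'$ extends $\chi$ except possibly at $y$, that is, if $\chi'(l)$ is defined and equal to $\chi(l)$ for all $l\in\dom\chi\setminus\{y\}$.

\begin{proposition}
\label{prop-main}
Let $s$ be a state of a CGS, let $\chi\sqsubseteq\chi'$, and put $A=\Ag\setminus\dom\chi$. For all state formulas $\varphi$ and path formulas $\psi$ that do not contain $y$ and whose free variables are in $\dom\chi$:
\begin{enumerate}
\item[\textup{(i)}] $\chi,s\mBSL\varphi$ iff $\chi',s\mSL t_A(\varphi)$;
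\item[\textup{(ii)}] if $\chi'$ is complete, then $\chi,\play(s,\chi')\mBSL\psi$ iff $\chi',s\mSL t_A(\psi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The right-hand sides are defined, by the remarks following Definition~\ref{def-t}. We prove (i) and (ii) together, for all $\chi$, $\chi'$ and $s$, by induction on the derivation of the formula in the grammar. Propositions and Boolean connectives have the same clauses in both logics. For a state formula used as a path formula, (ii) is (i), since $\play(s,\chi')$ starts in $s$.

\emph{Strategy quantifier, binding and unbinding.} For every strategy $\sigma$ we have, respectively,
\[
\chi[x\mapsto\sigma]\sqsubseteq\chi'[x\mapsto\sigma],\qquad
\chi[a\mapsto\chi(x)]\sqsubseteq\chi'[a\mapsto\chi'(x)],\qquad
\chi[a\mapsto{?}]\sqsubseteq\chi' ,
\]
the second because $x\ne y$. The agents missing from the three left-hand assignments form the sets $A$, $A\setminus\{a\}$ and $A\cup\{a\}$. These are the indices prescribed by Definition~\ref{def-t}, so hypothesis (i) gives the claim.

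\emph{Next and until.} Let $\pi=\play(s,\chi')$. Shifting preserves domains and the relation $\sqsubseteq$. By \eqref{eq-shift} and hypothesis (ii), for each operand $\psi'$ and each $i\ge0$,
\[
\chi^{\pi_{\le i}},\pi_{\ge i}\mBSL\psi'
\quad\text{iff}\quad
(\chi')^{\pi_{\le i}},\pi[i]\mSL t_A(\psi').
\]
The clauses for $\X$ and $\U$ combine these truth values in the same way in both logics.

\emph{Path quantifier.} Let $A=\{a_1,\dots,a_k\}$. The formula $\Q_A\,t_A(\psi)$ holds at $\chi',s$ iff $t_A(\psi)$ holds at $\chi'',s$ for some assignment of the form
\[
\chi''=\chi'[y\mapsto\sigma_1][a_1\mapsto\sigma_1]\cdots[y\mapsto\sigma_k][a_k\mapsto\sigma_k].
\]
Every such $\chi''$ is complete and satisfies $\chi\sqsubseteq\chi''$. By hypothesis (ii), the condition thus says that $\chi,\play(s,\chi'')\mBSL\psi$ for some such $\chi''$. These plays are exactly the elements of $\Out(s,\chi)$. Each is an outcome of $\chi$ because $\chi\sqsubseteq\chi''$. Conversely, an outcome $s_0d_1s_1\ldots$ of $\chi$ from $s$ is the play obtained with $\sigma_j(\rho):=d_{|\rho|+1}(a_j)$. So the condition is $\chi,s\mBSL\E\psi$.
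\end{proof}

\begin{theorem}[Knight and Maubert]
\label{thm-main}
SL and BSL are equiexpressive, and for fixed $\Ag$ both translations are linear. More precisely, a BSL sentence $\varphi$ is equivalent to the SL sentence $t_{\Ag}(\varphi)$, of size at most $2|\Ag||\varphi|$, and an SL sentence $\theta$ is equivalent to the BSL sentence $e(\theta)$, of size at most $2|\theta|$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop-main}(i), with $\chi=\chi'=\emptyset$ and $s=s_\iota$, shows that every BSL sentence $\varphi$ is equivalent to $t_{\Ag}(\varphi)$. In particular $e(\theta)$ is equivalent to $t_{\Ag}(e(\theta))$, which is $\theta$ by Lemma~\ref{lem-inverse}. Finally, $t_{\Ag}$ replaces each proposition or operator by at most $2|\Ag|$ of them, and $e$ by at most two.
\end{proof}

This completes the proof. The corollary below is needed only for other conventions on the truth of sentences.

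\begin{corollary}
\label{cor-all}
Theorem~\ref{thm-main} is unchanged if SL sentences are evaluated in an arbitrary assignment and BSL sentences in an arbitrary assignment that binds no agent. If truth in $G$ is instead defined as truth at $s_\iota$ in all assignments, the logics are still equiexpressive, with translations of size at most $2|\theta|$ and $O(2^{|\Ag|}|\Ag||\varphi|)$. These are again linear for fixed $\Ag$.
\end{corollary}

\begin{proof}
Let $\theta$ be an SL sentence and $\chi$ an assignment. Apply Proposition~\ref{prop-main}(i) to $e(\theta)$, with $\emptyset\sqsubseteq\chi$ and with $\chi\sqsubseteq\chi$. By Lemma~\ref{lem-inverse}, both right-hand sides read $\chi,s\mSL\theta$. So $\theta$ and $e(\theta)$ have the same truth value, and it does not depend on $\chi$.

Let $\varphi$ be a BSL sentence, and apply (i) with $\chi|_{\Ag}\sqsubseteq\chi$ and with $\chi\sqsubseteq\chi$. The truth value of $\varphi$ in $\chi$ is that of $t_{\Ag\setminus\dom\chi}(\varphi)$, and depends only on $\chi|_{\Ag}$. This gives the first claim. It also shows that $\varphi$ holds at $s_\iota$ in all assignments iff $G$ satisfies the SL sentence
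\[
\bigwedge_{B\subseteq\Ag}\neg\,\Q_B\,\neg\,t_{\Ag\setminus B}(\varphi),
\]
whose conjunct for $B$ ranges over all ways of binding exactly the agents of $B$.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

Both directions of the equivalence between SL and BSL come from one invariant: the SL assignment extends the BSL assignment, and its additional strategies select the path on which a path formula is read. Unbinding preserves this invariant with no further argument. The translation into BSL needs no correctness proof of its own, because on sentences it is a right inverse of the translation into SL.

\end{document}
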